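# Near-Optimal Hiring of Interdependent Workers in Auction-Based Crowdsourcing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester hires workers with independent private costs to answer a binary question with a uniform prior. The workers may influence each other and consult common hidden sources. We model this by an arbitrary ferromagnetic Ising network without external fields. We give a truthful polynomial-time mechanism that posts prices and takes a randomized weighted vote. It uses only the cost distributions, the accuracies and the pairwise agreement rates. With $n$ workers, its utility is within a factor $O(\sqrt{\log 2n})$ of that of the best Bayesian auction, even one that knows the network, hires adaptively and aggregates by Bayes' rule. If the workers are independent given the truth and $k$ shared sources, the factor is $O(\sqrt{\log(k+2)})$, whatever the number of workers and the strength of the sources. The same bound holds for hierarchies of sources of bounded depth.

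**Keywords:** Hiring strategy · Auction · Crowdsourcing system · Ising model

## 1 Introduction

A requester on a crowdsourcing platform can improve the quality of an answer by buying several answers and aggregating them. Workers differ in both skill and cost, so she must decide whom to hire and what to pay.

Liu, Shen and Shen [15] study this problem for a binary question and workers who err independently. They describe the optimal auction and show that the accuracy of a committee is #P-hard to compute. They leave interdependent answers as an open direction.

Independence is often unrealistic. People read the same sources and follow the same leaders, and automated annotators share training data. Dependence changes the problem in two ways. First, the optimal rule for a committee need not be a weighted vote, because unhired workers and hidden sources must be averaged out. Second, the value of a committee depends on its whole joint distribution. A platform usually knows only how often each worker is right and how often two workers agree.

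In this paper, we show that these statistics suffice for approximately optimal hiring when influence is positive and pairwise, and the two answers are treated symmetrically. Our mechanism solves a few convex quadratic programs and makes take-it-or-leave-it offers. On every such network it loses a factor $O(\sqrt{\log 2n})$ against the best adaptive auction. If the dependence comes from a hierarchy of sources of depth $r$ and width $\Delta$ (Definition 2), it loses at most $C^{r+1}\sqrt{\log 2\Delta}$ for an absolute constant $C$. This bound does not involve $n$, and the mechanism does not need to know the hierarchy.

### 1.1 Related Works

For independent workers, the optimal rule is due to Nitzan and Paroush [18], and worker selection is studied in [6, 14, 15]. Jury theorems with correlated votes or an opinion leader [5, 12] concern a fixed committee. Ising models have recently been used to aggregate dependent automated judges [4]. We are not aware of an earlier approximation guarantee for hiring in general ferromagnetic networks.

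Another line of work asks how well one spin can be reconstructed from others. On trees, the answer is governed by an electrical capacity [8, 19], as it is for percolation [16]. Abbe and Boix-Adserà [1] bound information by a connection probability in a different model, where the edges are observed. The inequality of Ding, Song and Sun [7] bounds the influence of one spin on any graph. We use it, but it does not account for redundancy among workers.

Our treatment of redundancy uses random currents [2, 11], a three-point bound of Aizenman and Duminil-Copin [3], and Ginibre's duplicated variables [10]. One case of the mechanism follows the threshold argument of Samuel-Cahn [20].

## 2 Model

The true answer is $\sigma_0\in\{\pm1\}$. The requester (she) earns $R$ for a correct guess and $-R$ for a wrong one. The workers are $N=\{1,\dots,n\}$, and worker $i$ delivers the answer $\sigma_i$ if he is hired.

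**Definition 1 (Network).** *A network is a finite set $V\supseteq N\cup\{0\}$ with finite couplings $J_{uv}\ge0$ on unordered pairs. The vector $\sigma\in\{\pm1\}^V$ has probability proportional to $\exp(\sum_{uv}J_{uv}\sigma_u\sigma_v)$.*

Vertices outside $N\cup\{0\}$ are hidden sources. Write $G(u,v)=\mathbb E[\sigma_u\sigma_v]$ and $\theta_v=G(0,v)$. Worker $i$ has accuracy $a_i=(1+\theta_i)/2$, and workers $i,j$ agree with probability $(1+G(i,j))/2$. A star centred at $0$ gives the model of [15] with accuracies below $1$.

For $U\subseteq V$, let $G_U$ be the same function in the network induced on $U$. We set $G_U(u,v)=0$ if $u$ or $v$ is outside $U$. Components always refer to edges of positive coupling.

**Definition 2 (Depth and Width).** *A set $S\subseteq V\setminus\{0\}$ has depth $r\ge0$ and width $\Delta\ge1$ if there are sets $V=D_0\supseteq\dots\supseteq D_r$ such that:*

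- *each $D_l$ with $l\geq 1$ is obtained by deleting at most $\Delta$ vertices from each component of $D_{l-1}$;*
- *the matrix $(G_{D_r}(i,j))_{i,j\in S\cap D_r}$ has operator norm at most $\Delta$.*

The property passes to subsets of $S$. The set $N$ always has depth $0$ and width $n$. If deleting the truth and $k$ sources separates the workers, then $N$ has depth $1$ and width $k+1$. Depth $2$ also allows any number of communities, each with its own leaders.

Worker $i$ has a private cost $c_i\ge0$ with known distribution function $F_i$. The costs are independent of each other and of $\sigma$. His utility is his payment, less $c_i$ if he is hired. Our benchmark may use the following procedure:

1. The workers report their costs, knowing nothing about $\sigma$.
2. The requester hires workers one at a time. Each choice may depend on the network, the reports, her random coins and all earlier answers.
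3. She announces a guess $\hat\sigma$ and makes payments $p_i$.

**Definition 3 (Optimal Utility).** *$\mathrm{OPT}$ is the supremum of $R\,\mathbb E[\sigma_0\hat\sigma]-\sum_i\mathbb E[p_i]$ over all such procedures that are Bayesian incentive compatible and interim individually rational.*

For $v\ge0$, let $\pi_i(v)=\max_{0\le p\le v}(v-p)F_i(p)$. A posted price is optimal when buying from a single seller [17]. Applying this to worker $i$'s interim rule, any such procedure that hires him with probability $x_i$ satisfies
$$v x_i-\mathbb E[p_i]\le\pi_i(v).\tag{1}$$

We use five known inequalities, valid in every network.

- **Griffiths** [9]. $G(u,v)$ is nonnegative and nondecreasing in each coupling. Also $G(u,v)G(v,z)\le G(u,z)$.
- **FKG** [9]. Nondecreasing functions of $\sigma$ have nonnegative covariance.
- **Lebowitz** [13]. $\mathrm{Cov}(\sigma_u\sigma_v,\sigma_y\sigma_z)\le G(u,y)G(v,z)+G(u,z)G(v,y)$.
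- **GHS** [11]. Let $M_i(f)$ be the mean of $\sigma_i$ after tilting the distribution by $\exp(\sum_v f_v\sigma_v)$. Its second partial derivatives are nonpositive for $f\ge0$. Hence $M_i(f+f')\le M_i(f)+M_i(f')$ for $f,f'\ge0$.
- **DSS** [7, Theorem 1.1]. Fix arbitrary values for any set of spins other than $\sigma_0$ and $\sigma_i$. The conditional means of $\sigma_0$ given $\sigma_i=1$ and given $\sigma_i=-1$ then differ by at most $2\theta_i$.

## 3 Problem Analysis

In this section, we present the mechanism and the structural result behind it. The mechanism searches for a target gain $\tau$. It tries to reach the target either with one strong worker or with a vote among weak workers.

Let $f(y)=(3y-y^3)/2$ for $|y|\le1$, and $f(y)=\mathrm{sign}(y)$ otherwise.

**Mechanism 1 (Hiring Interdependent Workers).** *If $\pi_i(R\theta_i)=0$ for all $i$, hire nobody. Otherwise, try $\tau=1,\frac12,\frac14,\dots$ until the test in step 2 or step 3 succeeds.*

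1. *Call worker $i$ strong if $\theta_i>\tau$, and weak otherwise. Set $v_i=R(\theta_i-\tau/2)$ for strong workers and $v_i=R\theta_i^2/(8\tau)$ for weak workers. Let $p_i$ be a price attaining $\pi_i(v_i)$, and let $q_i=F_i(p_i)$.*
2. *If $\sum_{i\text{ strong}}\pi_i(v_i)\ge R\tau/2$, offer the strong workers their prices in a fixed order. Hire the first who accepts and follow his answer. If nobody accepts, guess at random.*
3. *Otherwise, let $w$ maximize $2w^\top\theta-w^\top Gw$ over vectors supported on the weak workers with $0\le w_i\le q_i\theta_i$. If $W:=w^\top\theta\ge\tau^2$, offer $p_i$ to each $i$ with $w_i>0$, independently with probability $\tau^2w_i/(Wq_i\theta_i)$. Hire all who accept. Guess $+1$ with probability $(1+f(Y))/2$, where*
$$Y=\frac1{4\tau}\sum_{i\text{ hired}}\theta_i\sigma_i .$$

The voting weights depend only on the accuracies. Dependence is handled entirely by thinning the offers.

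**Theorem 1.** *For every outcome of its coins, Mechanism 1 is dominant-strategy truthful and individually rational. It runs in polynomial time when $R$, the accuracies, the agreement rates and finitely supported cost distributions are given as rationals. There is an absolute constant $C$ such that, if $N$ has depth $r$ and width $\Delta$, its expected utility is at least*
$$\frac{\mathrm{OPT}}{C^{r+1}\sqrt{\ln 2\Delta}}.$$
*In particular, it earns at least $\mathrm{OPT}/(C\sqrt{\ln 2n})$ on every network.*

The main difficulty is to show that workers who look redundant to the quadratic program are also nearly redundant to Bayes' rule.

**Definition 4 (Information and Capacity).** *For $S\subseteq V\setminus\{0\}$, let*
$$I(S)=\mathbb E\big[\mathbb E[\sigma_0\mid\sigma_S]^2\big],\qquad \mathrm{Cap}(S)=\max_{w\in\mathbb R_+^S}\big(2w^\top\theta-w^\top Gw\big).$$
*We write $\mathrm{Cap}_U$ for the capacity in the network induced on $U$, and $\mathrm{Cap}^o$ when a vertex $o$ takes the place of $0$.*

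We call the maximizer $w$ the *equilibrium vector* of $S$. The optimality conditions give $(Gw)_i\ge\theta_i$ on $S$, with equality on the support of $w$. Hence $\mathrm{Cap}(S)=w^\top\theta=w^\top Gw$. By rescaling,
$$\mathrm{Cap}(S)\ge (y^\top\theta)^2/y^\top Gy\quad\text{for every nonzero }y\in\mathbb R_+^S.\tag{2}$$
Since $2w^\top Gz-w^\top Gw\le z^\top Gz$, we also have
$$\mathrm{Cap}(S)\le z^\top Gz\quad\text{whenever }(Gz)_i\ge\theta_i\text{ for all }i\in S.\tag{3}$$

**Theorem 2.** *There is an absolute constant $C_0$ such that, if $S$ has depth $r$ and width $\Delta$, then*
$$\mathrm{Cap}(S)\le I(S)\le C_0^{r+1}\ln(2\Delta)\,\mathrm{Cap}(S).$$

The left inequality is Cauchy–Schwarz, since $w^\top\theta=\mathbb E[\mathbb E[\sigma_0\mid\sigma_S]\,w^\top\sigma]$. Sections 4–6 prove the right inequality, and Section 7 proves Theorem 1.

**Remark.** Positive dependence in the sense of affiliation is not enough for Theorem 2. Let $g$ be the recursive majority of $n=3^d$ bits, and take probabilities proportional to $\exp(\eta\sigma_0g(\sigma_N)+\eta\sum_{1\le i<j\le n}\sigma_i\sigma_j)$. This distribution is log-supermodular. As $\eta\to0$, we have $I(N)\sim\eta^2$, whereas $\mathrm{Cap}(N)\le\sum_{i\in N}\theta_i^2\sim\eta^2(3/4)^d$. The gap is polynomial in $n$.

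## 4 Bounding Information by Connection Probabilities

We first recall random currents [2, 11]. A *current* $\mathbf n$ assigns a nonnegative integer to each edge. Its weight is $\omega(\mathbf n)=\prod_eJ_e^{\mathbf n_e}/\mathbf n_e!$, and $\partial\mathbf n$ is its set of vertices of odd degree. Let $Z_U$ be the total weight of the currents on $U$ with $\partial\mathbf n=\emptyset$. Define
$$\mu^{A,B}[\Phi]=Z_V^{-2}\sum_{\partial\mathbf n=A,\ \partial\mathbf m=B}\omega(\mathbf n)\,\omega(\mathbf m)\,\Phi(\mathbf n+\mathbf m).$$
Its total mass is $\mathbb E[\prod_{v\in A}\sigma_v]\,\mathbb E[\prod_{v\in B}\sigma_v]$. In particular, $\mu^{\emptyset,\emptyset}$ is a probability measure.

We write $\oplus$ for symmetric difference and $uv$ for $\{u\}\oplus\{v\}$. We write $u\leftrightarrow v$ if $u$ and $v$ are joined by edges on which $\mathbf n+\mathbf m>0$, and $\mathcal C(T)$ for the set of vertices joined to $T$. The *switching lemma* states that
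$$\mu^{A,B}[\Phi\,\mathbf 1_{u\leftrightarrow v}]=\mu^{A\oplus uv,\,B\oplus uv}[\Phi\,\mathbf 1_{u\leftrightarrow v}].$$
For example,
$$\mu^{uv,\emptyset}[u\leftrightarrow z]=G(u,z)G(z,v).\tag{4}$$

Sample from $\mu^{\emptyset,\emptyset}$ and put $U=V\setminus\mathcal C(T)$. The weights factor over $U$ and its complement. So, given $U$ and everything outside it, the currents inside $U$ follow the measure $\mu^{\emptyset,\emptyset}$ of the induced network. The same factorization gives
$$\mu^{uv,\emptyset}[u\not\leftrightarrow T]=\mathbb E\,G_U(u,v),\qquad \mu^{uv,vz}[v\not\leftrightarrow T]=\mathbb E[G_U(u,v)G_U(v,z)].\tag{5}$$
Taking $T=\{z\}$ and using (4) and Griffiths' inequality, we get
$$G(u,v)\le G_{V\setminus\{z\}}(u,v)+G(u,z)G(z,v).\tag{6}$$

Let $h(S)=\mu^{\emptyset,\emptyset}[0\leftrightarrow S]$.

**Lemma 1.** *For every $S\subseteq V\setminus\{0\}$, we have $I(S)\le h(S)$.*

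*Proof.* For $U\supseteq S$ and $s\in\{\pm1\}^S$, let $Z_U(s)$ be the average of $\exp(\sum_{uv\subseteq U}J_{uv}\sigma_u\sigma_v)$ over all $\sigma_U$ with $\sigma_S=s$. Expanding the exponentials gives
$$Z_U(s)=\sum_{\mathbf n\text{ on }U:\ \partial\mathbf n\subseteq S}\omega(\mathbf n)\prod_{i\in S\cap\partial\mathbf n}s_i .$$
The average of $Z_U(s)$ over $s$ is $Z_U$, and $\Pr[\sigma_S=s]=2^{-|S|}Z_V(s)/Z_V$.

Let $m(s)=\mathbb E[\sigma_0\mid\sigma_S=s]$. Then $m(s)Z_V(s)$ has the same expansion, with the condition $\partial\mathbf n\setminus S=\{0\}$.

Square both expansions. The sign of a pair of currents depends only on their sum. In the second square, every pair has $0\leftrightarrow S$. For each sum with $0\leftrightarrow S$, fix a vertex of $S$ joined to $0$ and switch between these two vertices. This shows that the sum contributes equally to both squares. Sorting the remaining pairs by $K=\mathcal C(0)$ gives
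$$1-m(s)^2=\sum_{K\ni0,\ K\cap S=\emptyset}\Omega(K)\left(\frac{Z_{V\setminus K}(s)}{Z_V(s)}\right)^2 .$$
Here $\Omega(K)\ge0$ is the total weight of pairs on $K$ with $\partial\mathbf n=\partial\mathbf m=\emptyset$ whose sum connects $K$.

For $s=\sigma_S$, the ratio has mean $Z_{V\setminus K}/Z_V$. By Jensen's inequality,
$$1-I(S)\ge\sum_{K\ni0,\ K\cap S=\emptyset}\Omega(K)(Z_{V\setminus K}/Z_V)^2=1-h(S).\qquad\square$$

The next lemma is a second moment bound.

**Lemma 2.** *Let $y,\rho\in\mathbb R_+^V$ satisfy $Gy\le G\rho$ on the support of $y$.*

1. *We have $Gy\le3G\rho$ on all of $V$.*
2. *Suppose $\rho$ is the unit vector at $0$. Let $T$ contain each $i$ in the support of $y$ independently with probability $y_i/\theta_i$, and let $U=V\setminus\mathcal C(T)$. Then $\mathbb E\,G_U(0,j)\le\theta_j-(Gy)_j/3$ for every $j$.*

*Proof.* We start with the bound from [3]:
$$\mu^{oj,\emptyset}[o\leftrightarrow i,\ o\leftrightarrow l]\le G(o,i)G(i,l)G(l,j)+G(o,l)G(l,i)G(i,j).\tag{7}$$
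To check it, put $\alpha=G(o,i)$ and $\beta=G(i,j)$. Let $\alpha'\le\alpha$ and $\beta'\le\beta$ be the same quantities in $V\setminus\mathcal C(l)$. By switching and (5), the left side is $\mathbb E[\alpha\beta-\alpha'\beta']$. This is at most $\mathbb E[(\alpha-\alpha')\beta+\alpha(\beta-\beta')]$, which equals the right side by (4) and (5).

Put $t_i=y_i/(G\rho)_i$ on the support of $y$, and $t_i=0$ elsewhere. Since $y_i\le(Gy)_i$, we have $t_i\le1$. Let $T$ contain each $i$ independently with probability $t_i$. Let $\nu$ be the product of the law of $T$ and the measure $\sum_o\rho_o\mu^{oj,\emptyset}$. Its total mass is $(G\rho)_j$.

For $X=|T\cap\mathcal C(j)|$, equations (4) and (7) give
$$\nu[X]=(Gy)_j,\qquad \nu[X^2]\le(Gy)_j+2\sum_lt_l(Gy)_lG(l,j)\le3(Gy)_j .$$
By Cauchy–Schwarz, $\nu[X>0]\ge(Gy)_j/3$. Comparing with the total mass gives part 1, and (5) gives part 2. □

## 5 Capacity After Deleting Vertices

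We will bound $h(S)$ by deleting clusters repeatedly. Deletion weakens the workers' link to the truth, but it also makes them less redundant. The second effect could raise the capacity. We show that it cannot do so by more than a constant factor.

**Theorem 3.** *If $0\in U\subseteq V$ and $S\subseteq V\setminus\{0\}$, then $\mathrm{Cap}_U(S\cap U)\le83\,\mathrm{Cap}(S)$.*

The proof needs one more estimate on currents.

**Lemma 3.** *For every edge $e=yz$,*
$$\mu^{uv,\emptyset}[\mathbf n_e+\mathbf m_e>0,\ u\leftrightarrow y]\le J_e\big(G(u,y)G(z,v)+G(u,z)G(y,v)\big).$$

*Proof.* Bound the first indicator by $\mathbf n_e+\mathbf m_e$, and remove one unit of current from $e$. Put $A=uv\oplus yz$. The term with $\mathbf n_e$ becomes $J_e\,\mu^{A,\emptyset}[u\leftrightarrow y\text{ or }u\leftrightarrow z]$. The term with $\mathbf m_e$ becomes $J_e\,\mu^{uv,yz}[u\leftrightarrow y]$, which switches to $J_e\,\mu^{A,\emptyset}[u\leftrightarrow y\text{ and }u\leftrightarrow z]$. Their sum is $J_e(\mu^{A,\emptyset}[u\leftrightarrow y]+\mu^{A,\emptyset}[u\leftrightarrow z])$. Switching once more gives the claim. □

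*Proof of Theorem 3.* Write $H=G_U$. Let $w$ be the equilibrium vector of $S\cap U$ in $U$, and let $T$ be its support. We may assume $T\neq\emptyset$. For $i\in T$ we have $\theta_i\ge H(0,i)=(Hw)_i>0$. Define
$$y_i=\frac{w_iH(0,i)}{\theta_i}\quad(i\in T),\qquad M=\max_{i\in T}\frac{(Gy)_i}{\theta_i},$$
and let $j$ attain the maximum. Then $y^\top\theta=\mathrm{Cap}_U(S\cap U)$ and $y^\top Gy\le My^\top\theta$. By (2), it suffices to show $M\le83$.

Form a new network from $V$ and a disjoint copy $U'$ of the network on $U$. Join each $i\in T$ to its copy $i'$ with coupling $\kappa Q(i,i')$, where $0\le\kappa\le1/5$ and
$$Q(i,i')=Q(i',i)=\frac{w_i}{\sqrt M\,\theta_i}.$$
All other entries of $Q$ are zero. Let $P_\kappa$ be the correlation matrix of this network. On $T\cup T'$, define $\psi(i)=\sqrt M\theta_i$ and $\psi(i')=H(0,i)$. Then
$$(P_0Q\psi)(i')=(Hw)_i=\psi(i'),\qquad (P_0Q\psi)(i)=(Gy)_i/\sqrt M\le\psi(i),$$
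with equality at $i=j$. We estimate $P_\kappa(0',j)$ from both sides.

*Upper bound.* Lebowitz' inequality gives $\partial_\kappa P_\kappa\le P_\kappa QP_\kappa$ entrywise. Let $b(\kappa)$ be the maximum of $(P_\kappa Q\psi)/\psi$ on $T\cup T'$. Then $b(\kappa)\le1+\int_0^\kappa b^2$, so $b(\kappa)\le1/(1-\kappa)$.

For a vertex $o$, let $d(\kappa)$ be the maximum of $P_\kappa(o,\cdot)/\psi$ on $T\cup T'$. Then $d(\kappa)\le d(0)+\int_0^\kappa bd$, so $d(\kappa)\le d(0)/(1-\kappa)$. Taking $o=0$ and $o=0'$ gives
$$P_\kappa(0,j)\le\frac{\theta_j}{1-\kappa},\qquad (P_\kappa QP_\kappa)(0',i')\le\frac{\psi(i')}{(1-\kappa)^2}.\tag{8}$$

Now condition on the products $\xi_v=\sigma_v\sigma_{v'}$ for $v\in U$. The spins on $V$ then form a network with couplings $J_{uv}(1+\xi_u\xi_v)\ge0$ inside $U$, and $J_{uv}$ elsewhere. So $(\sigma_0-\sigma_{0'})\sigma_j=(1-\xi_0)\sigma_0\sigma_j$ has nonnegative mean. Therefore
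$$P_{1/5}(0',j)\le P_{1/5}(0,j)\le\tfrac54\theta_j.\tag{9}$$

*Lower bound.* We use currents on the new network. By switching,
$$\mathrm{Cov}(\sigma_{0'}\sigma_j,\sigma_{i'}\sigma_i)=\mu^{0'i'\oplus ij,\,\emptyset}[i\not\leftrightarrow i'].$$
Keep only the pairs in which $K=\mathcal C(0')$ lies inside $U'$. For a given $K$, their mass is $\mu^{0'i',\emptyset}[\mathcal C(0')=K]$ times the correlation of $i$ and $j$ in the complement of $K$. That complement contains $V$, so the correlation is at least $G(i,j)$. By Lemma 3, Griffiths' inequality and (8),
$$\mu^{0'i',\emptyset}[\mathcal C(0')\subseteq U']\ge P_\kappa(0',i')-\kappa(P_\kappa QP_\kappa)(0',i')\ge\Big(1-\frac{\kappa}{(1-\kappa)^2}\Big)\psi(i')\ge\tfrac{11}{16}\psi(i').$$
Summing over $i$ gives
$$\partial_\kappa P_\kappa(0',j)\ge\tfrac{11}{16}\sum_{i\in T}G(j,i)Q(i,i')\psi(i')=\tfrac{11}{16}\sqrt M\,\theta_j .$$
Hence $P_{1/5}(0',j)\ge\frac{11}{80}\sqrt M\,\theta_j$. With (9), this gives $M\le(100/11)^2<83$. □

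## 6 Information in Networks with Shared Sources

By Lemma 1, Theorem 2 follows from a bound on $h(S)$. We first treat depth zero.

**Lemma 4.** *If $S$ has depth $0$ and width $\Delta$, then $h(S)\le205\ln(2\Delta)\,\mathrm{Cap}(S)$.*

*Proof.* We explore a sample of $\mu^{\emptyset,\emptyset}$ in rounds, starting from $U=V$. In each round, let $w$ be the equilibrium vector of $S\cap U$ in the current network $U$. Mark each $i$ in its support independently with probability $w_i/G_U(0,i)$, and delete the clusters of the marked vertices. Stop if $0$ is deleted.

By (4) and Theorem 3, a round deletes $0$ with conditional probability at most
$$\sum_iw_iG_U(0,i)=\mathrm{Cap}_U(S\cap U)\le83\,\mathrm{Cap}(S).$$
By Lemma 2(2), a round multiplies the expectation of $G_U(0,j)$ by at most $2/3$, for every $j\in S$.

Suppose $0\leftrightarrow S$. After $t$ rounds, either $0$ has been deleted or it is joined to $S$ inside the remaining set $U$. Since $G_U(0,j)\le\theta_j$, we obtain
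$$h(S)\le83t\,\mathrm{Cap}(S)+\sum_{j\in S}\mathbb E\,G_U(0,j)^2\le83t\,\mathrm{Cap}(S)+(2/3)^t\sum_{j\in S}\theta_j^2 .$$
Taking $y=\theta|_S$ in (2) gives $\sum_{j\in S}\theta_j^2\le\Delta\,\mathrm{Cap}(S)$. Now choose $t=\lceil\log_{3/2}\Delta\rceil$. □

A single shared source can force the width at depth zero to be of order $n$. To remove this dependence, we split the sources into two kinds. A source with a large total influence on $S$ can be estimated from $S$, so revealing it adds little capacity. The other sources create only limited redundancy.

*Proof of Theorem 2.* We prove $h(S)\le\Lambda_r(\Delta)\,\mathrm{Cap}(S)$ for all networks by induction on $r$, where $\Lambda_r(\Delta)=C_0^{r+1}\ln2\Delta$ and $C_0=3\cdot10^5$. Lemma 4 is the base case.

For $r\ge1$, put $D=D_r$ and $B=D_{r-1}\setminus D$. For $z\in B$, define the vector
$$\beta_z=\big(G_{D\cup\{z\}}(z,i)\big)_{i\in S\cap D}.$$
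Call $z$ *heavy* if $z\in S$ or $\|\beta_z\|^2\ge\Delta$, and *light* otherwise. Let $B_1$ be the set of heavy vertices.

*Step 1: the heavy vertices have small capacity.* Let $z\notin S$ be heavy, and put $q=\|\beta_z\|^2$. By (6), we have $\beta_z^\top G_{D\cup\{z\}}\beta_z\le\Delta q+q^2\le2q^2$. So (2) and Theorem 3, applied with $z$ in place of $0$, give
$$\mathrm{Cap}^z(S)\ge\tfrac1{83}\,\mathrm{Cap}^z_{D\cup\{z\}}(S\cap D)\ge\tfrac1{166}.$$
If $0$ is heavy, we are done because $h(S)\le1$. Assume it is not.

Let $w$ be the equilibrium vector of $S$, and let $y$ be the maximizer for $\mathrm{Cap}^z(S)$. On the support of $y$,
$$\theta_z(Gy)_i=G(0,z)G(z,i)\le\theta_i\le(Gw)_i .$$
Lemma 2(1) gives $\theta_z\mathrm{Cap}^z(S)=\theta_z(Gy)_z\le3(Gw)_z$. Thus $\theta_z\le498(Gw)_z$. This inequality also holds for $z\in S$. By (3),
$$\mathrm{Cap}(B_1)\le498^2\,\mathrm{Cap}(S).$$
The matrix $G_{D_{r-1}}$ restricted to $B_1$ is block diagonal, with blocks of size at most $\Delta$. So $B_1$ has depth $r-1$ and width $\Delta$, and by induction
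$$h(B_1)\le498^2\Lambda_{r-1}(\Delta)\,\mathrm{Cap}(S).\tag{10}$$

*Step 2: the light vertices create little redundancy.* Fix a component of $D_{r-1}$. Let $L$ be its set of light vertices, and put $\beta=\sum_{z\in L}\beta_z$. Then $|L|\le\Delta$ and $\|\beta\|^2\le\Delta^3$.

Take $z\in L$ and $i\in S\cap D$. Letting all couplings inside $L$ tend to infinity shows that $G_{D\cup L}(z,i)$ is at most the mean of $\sigma_i$ in $D$ under the field $f_v=\sum_{u\in L}J_{uv}$. By GHS, this mean is at most $\beta(i)$. Now delete the vertices of $L$ one at a time, using (6) and Griffiths' inequality. For $i,j\in S\cap D$ in this component, we get
$$G_{D\cup L}(i,j)\le G_D(i,j)+|L|\,\beta(i)\beta(j).$$
The entries are nonnegative, so this block has norm at most $\Delta+\Delta^4\le2\Delta^4$.

Different components give different blocks, and deleting further vertices only decreases the entries. Hence, in any induced network $U\ni0$ disjoint from $B_1$, the sets $D_l\cap U$ show that $S\cap U$ has depth $r-1$ and width $2\Delta^4$.

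*Step 3.* Reveal $\mathcal C(B_1)$, and let $U$ be its complement. If $0\leftrightarrow S$, then either $0\leftrightarrow B_1$ or $0$ is joined to $S$ inside $U$. By (10), Step 2, the induction hypothesis and Theorem 3,
$$h(S)\le\big(498^2\Lambda_{r-1}(\Delta)+83\,\Lambda_{r-1}(2\Delta^4)\big)\mathrm{Cap}(S).$$
Since $\ln4\Delta^4\le4\ln2\Delta$ and $498^2+4\cdot83<C_0$, the induction is complete. □

## 7 Utility Approximation

We now return to the auction. The first lemma bounds every adaptive procedure by giving it the answers of a set $S$ for free.

**Lemma 5.** *Let $S\subseteq N$ and $\varepsilon\ge0$. Suppose $v_i\ge R\big(\sqrt{\varepsilon^2+\theta_i^2}-\varepsilon\big)$ for all $i\in N$. Then*
$$\mathrm{OPT}\le R\sqrt{I(S)}+R\varepsilon+\sum_{i\in N\setminus S}\pi_i(v_i).$$

*Proof.* Fix a procedure, and let $x_i$ be the probability that it hires $i$. Reveal the costs, the coins and $\sigma_S$ at time zero. Then reveal the hired workers' answers in order. Let $m_t$ be the posterior mean of $\sigma_0$, and put $A_t=\sqrt{m_t^2+\varepsilon^2}$. Then $\mathbb EA_0\le\sqrt{I(S)}+\varepsilon$.

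At each time, the posterior is the network conditioned on the revealed spins, and the next hire is already determined. Hiring a worker in $S$ changes nothing. If $i\notin S$ is hired, DSS shows that $m_{t+1}$ takes two values at most $2\theta_i$ apart. Its conditional variance is therefore at most $\theta_i^2$. By Jensen's inequality and $A_t\ge\varepsilon$,
$$\mathbb E[A_{t+1}\mid\text{past}]-A_t\le\sqrt{A_t^2+\theta_i^2}-A_t\le\sqrt{\varepsilon^2+\theta_i^2}-\varepsilon\le v_i/R.$$
Finally, $\mathbb E[\sigma_0\hat\sigma]$ is at most the expected final value of $|m_t|\le A_t$. Hence
$$R\,\mathbb E[\sigma_0\hat\sigma]\le R\sqrt{I(S)}+R\varepsilon+\sum_{i\in N\setminus S}v_ix_i .$$
Subtract the payments and apply (1). For $i\in S$, individual rationality gives $\mathbb E[p_i]\ge0$. □

**Lemma 6.** *If Mechanism 1 stops at $\tau$, its expected utility is at least $R\tau/8$.*

*Proof.* Suppose it stops in step 2. Hiring $i$ earns $R\theta_i-p_i=R\tau/2+(v_i-p_i)$ in expectation. Let $\gamma$ be the probability that nobody accepts. Each strong worker is reached with probability at least $\gamma$, independently of his own cost. The utility is thus at least
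$$(1-\gamma)R\tau/2+\gamma\sum_{i\text{ strong}}\pi_i(v_i)\ge R\tau/2 .$$

Suppose it stops in step 3. Put $y=\tau^2w/W\le w$. Each $i$ in the support of $w$ is hired independently with probability $x_i=y_i/\theta_i$, and $\sum_ix_i\theta_i^2=\tau^2$. The expected payment is at most $\sum_ix_iv_i=R\tau/8$.

The optimality conditions give $(Gw)_i\le\theta_i$ whenever $w_i>0$. So $(Gy)_i\le\theta_i$ for these $i$, and $y^\top Gy\le\tau^2$. Since $\theta_i\le\tau$,
$$\mathbb E[Y^2\mid i\text{ hired}]\le\frac{\theta_i^2+2\theta_i(Gy)_i+\sum_jx_j\theta_j^2+y^\top Gy}{16\tau^2}\le\frac5{16}.$$

Now fix the hired set. The function $f(s)-(3s-s^3)/2$ is nondecreasing, so by FKG its value at $Y$ has nonnegative covariance with $\sigma_0$. Lebowitz' inequality gives $\mathbb E[\sigma_0Y^3]\le3\,\mathbb E[\sigma_0Y]\,\mathbb E[Y^2]$. Hence, for this hired set,
$$\mathbb E[\sigma_0f(Y)]\ge\tfrac32\,\mathbb E[\sigma_0Y]\,\big(1-\mathbb E[Y^2]\big).$$
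Averaging over the hired set gives
$$\mathbb E[\sigma_0\hat\sigma]\ge\frac3{8\tau}\sum_ix_i\theta_i^2\Big(1-\frac5{16}\Big)>\frac\tau4 .$$
The utility is at least $R\tau/4-R\tau/8=R\tau/8$. □

With these lemmas, we can prove the main theorem.

*Proof of Theorem 1.* A worker's report affects neither his price nor whether he receives an offer. This gives truthfulness and individual rationality.

Let $\pi^*=\max_i\pi_i(R\theta_i)$. If $\pi^*=0$, Lemma 5 with $S=\emptyset$ and $\varepsilon=0$ gives $\mathrm{OPT}=0$. Otherwise, consider any $\tau<\pi^*/R$. The worker attaining $\pi^*$ is strong and has $\pi_i(v_i)\ge\pi^*-R\tau/2>R\tau/2$, so step 2 succeeds. There are therefore $O(1+\log(R/\pi^*))$ iterations. Each solves at most one rational convex quadratic program, which takes polynomial time.

Suppose both tests fail at $\tau$, and take $\varepsilon=4\tau$. The values $v_i$ satisfy the hypothesis of Lemma 5. For weak workers, this follows from $\sqrt{\varepsilon^2+\theta^2}-\varepsilon\le\theta^2/(2\varepsilon)$. For strong workers, note that $\theta+\varepsilon-\sqrt{\varepsilon^2+\theta^2}$ is increasing in $\theta$ and is at least $7\tau/8$ at $\theta=\tau$.

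Let $S$ be the set of weak workers with $(Gw)_i\ge\theta_i$. By (3) and the optimality conditions,
$$\mathrm{Cap}(S)\le w^\top Gw\le W<\tau^2.$$
Theorem 2 gives $I(S)\le\Lambda\tau^2$, where $\Lambda=C_0^{r+1}\ln2\Delta$.

Every other weak worker has $w_i=q_i\theta_i$, because the objective is increasing in his coordinate at $w$. For him, $\pi_i(v_i)\le q_iv_i=Rw_i\theta_i/(8\tau)$. These terms sum to less than $R\tau/8$. The strong workers contribute less than $R\tau/2$, since step 2 failed. Lemma 5 now gives
$$\mathrm{OPT}\le(\sqrt\Lambda+5)R\tau .$$

Let the mechanism stop at $\tau$. If $\tau=1$, then $\mathrm{OPT}\le R\tau$. Otherwise both tests failed at $2\tau$. In either case, Lemma 6 shows that the utility is at least $\mathrm{OPT}/(16(\sqrt\Lambda+5))$, which completes the proof. □

## 8 Conclusion

We studied hiring for a binary question when the answers follow a ferromagnetic network with hidden sources. Posted prices and a randomized weighted vote, computed from pairwise statistics, come within $O(\sqrt{\log2n})$ of the best adaptive auction. The factor is constant for hierarchies of bounded depth and width.

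We do not know whether the factor is constant for all networks. This would follow from $I(S)=O(\mathrm{Cap}(S))$, which we have neither proved nor refuted. Our constants are large and have not been optimized. State-dependent accuracies and questions with more than two answers are outside our model.
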